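# Sharp rates and limit laws for Rényi entropy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest neighbour estimator of $\int f^q$, for a density $f$ on $\mathbb R^m$ and $0<q<1$, is known to be $L^2$-consistent when $q>1/2$ and $f$ has more than $2m(1-q)/(2q-1)$ moments. We show that this threshold marks the onset of root-$N$ normality rather than of consistency, and we determine what happens below it. For $0\le\gamma<\min(q,1/2)$, the fluctuations of the estimator are almost surely $o(N^{-\gamma})$ if and only if the moment of order $m(1-q)/(q-\gamma)$ is finite. For regularly varying distributions below the threshold, the limit law is a non-Gaussian functional of a Poisson process. For power tails at the threshold it is Gaussian, with normalisation $\sqrt{N/\log N}$. As an application, we obtain the null limit distribution of the maximum entropy goodness-of-fit statistic for every multivariate Student distribution with finite covariance.

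## 1 Introduction

Rényi entropies measure how widely a distribution is spread, and those of order below one give particular weight to its tails. For a density $f$ on $\mathbb R^m$ they are given by

$$H_q(f)=\frac1{1-q}\log G_q,\qquad G_q=\int_{\mathbb R^m}f^q(x)\,dx,\qquad q\neq1. \tag{1}$$

This paper concerns the rate of convergence and the limit distribution of the $k$-nearest neighbour estimator of $G_q$ for $0<q<1$.

The estimator was introduced by Leonenko *et al.* (2008), following the work of Kozachenko and Leonenko (1987) on Shannon entropy. For the Shannon case, see also Delattre and Fournier (2017), Berrett *et al.* (2019) and Devroye and Györfi (2022). Penrose and Yukich (2011) and Çadirci *et al.* (2025) proved convergence of the mean under one moment condition and $L^2$ convergence under a stronger one, without rates. Çadirci *et al.* used the estimator in a goodness-of-fit statistic for the Student distribution, whose limit distribution they left open and studied by simulation.

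Penrose and Yukich (2013) proved asymptotic normality for a class of compactly supported densities bounded away from zero and infinity. Normal approximation bounds under high moment or stabilization assumptions were given by Chatterjee (2008) and Çadırcı and Singull (2026). Related sums of spacings on the line were studied by Hall (1984).

We replace the two sufficient conditions for consistency by a scale of necessary and sufficient conditions, one for each rate, which runs between the two known thresholds (Theorem 3). No regularity of $f$ is assumed. We then identify the limit laws below, at and above the upper threshold (Theorem 6). The last of these three cases extends the known central limit theorems, and the first two describe different behaviour.

Section 2 recalls the maximum entropy property of the Student distribution. Section 3 contains the results on the estimator and their proofs, and Section 4 applies them to the test statistic. Section 5 compares the exponents with published simulations.

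## 2 Maximum entropy principles

For $\nu>2$, the *multivariate Student distribution* $T_m(a,\Sigma,\nu)$ has density

$$f(x)\propto|\Sigma|^{-1/2}\left(1+\tfrac1\nu(x-a)'\Sigma^{-1}(x-a)\right)^{-(\nu+m)/2} \tag{2}$$

and covariance matrix $\Omega=\nu\Sigma/(\nu-2)$. For $q=1-2/(\nu+m)$, it is the unique maximiser of $H_q$ among densities with mean $a$ and covariance $\Omega$ (Johnson and Vignat 2007). The maximum is $\frac12\log|\Sigma|+c_2$, where $c_2$ is the entropy of $T_m(0,I_m,\nu)$.

For this $q$, the function $f^{q-1}$ is proportional to $\nu-2+(x-a)'\Omega^{-1}(x-a)$, and its mean under $f$ is $G_q$. Since $q/(1-q)=(\nu+m-2)/2$, we obtain

$$\frac{q}{1-q}\cdot\frac{f^{q-1}(x)-G_q}{G_q}=\frac12\left[(x-a)'\Omega^{-1}(x-a)-m\right]. \tag{3}$$

## 3 Statistical estimation of Rényi entropy

Fix $0<q<1$ and $k\ge1$. Let $V_m$ be the volume of the unit ball, and put

$$\alpha=1-q,\qquad s=m\alpha,\qquad \theta=(q-\tfrac12)_+,\qquad \kappa=V_m^\alpha\,\Gamma(k)/\Gamma(k+\alpha).$$

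We write $\mathcal B(x,u)$ for a closed ball. The $k$-nearest neighbour distance $\rho_k(x,\mathcal X)$ is the infimum of those $u$ for which $\mathcal B(x,u)$ contains at least $k$ points of $\mathcal X\setminus\{x\}$, with $\inf\emptyset=\infty$.

Let $X,X_1,X_2,\dots$ be independent with density $f$, and let $\mathcal X_N=\{X_1,\dots,X_N\}$. For $N>k$, the estimators of Leonenko *et al.* (2008) are

$$\hat G_N=\kappa\,\frac{(N-1)^\alpha}{N}L_N,\qquad \hat H_N=\frac1\alpha\log\hat G_N,\qquad\text{where } L_N=\sum_{i=1}^N\rho_k(X_i,\mathcal X_N)^s. \tag{4}$$

### 3.1 Rates and limit laws

**Definition 1.** Let $M_r(f)=\mathbb E\|X\|^r$ and $r_c(f)=\sup\{r\ge0:M_r(f)<\infty\}$. The *rate exponent* of $r\in[0,\infty]$ is $\gamma(r)=q-s/r$.

The result that we improve reads as follows.

**Theorem 2** (Penrose and Yukich 2011, Theorem 2.3; Çadirci *et al.* 2025, Theorem 6). Suppose that $G_q<\infty$.

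1. If $r_c(f)>m(1-q)/q$, then $\mathbb E\hat G_N\to G_q$.
2. If $q>1/2$ and $r_c(f)>2m(1-q)/(2q-1)$, then $\mathbb E(\hat G_N-G_q)^2\to0$.

The two hypotheses say that $\gamma(r_c(f))>0$ and $\gamma(r_c(f))>1/2$, respectively. Our first result is a law of Marcinkiewicz–Zygmund type for the range between them.

**Theorem 3.** Let $0<r<\infty$ satisfy $0\le\gamma(r)<1/2$. For every density $f$, the following are equivalent.

1. $M_r(f)<\infty$.
2. $\mathbb E\hat G_N<\infty$ for all $N>k$, and $N^{\gamma(r)}(\hat G_N-\mathbb E\hat G_N)\to0$ almost surely.
3. For some constants $c_N$, the sequence $N^{\gamma(r)}(\hat G_N-c_N)$ is almost surely bounded.

When these hold and $p\ge1$, the convergence in statement 2 takes place in $L^p$ if and only if $M_{ps}(f)<\infty$.

**Remark 4.** Under the hypotheses of Theorem 2(1) alone, it follows that $\hat G_N\to G_q$ almost surely, and in $L^2$ exactly when $M_{2m(1-q)}(f)<\infty$. This contains Theorem 2(2) and does not require $q>1/2$.

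**Definition 5.** The vector $X$ is *regularly varying with index* $\nu>0$ if there are $b_N\to\infty$ and a measure $\mu$ on $\mathbb R^m\setminus\{0\}$ such that:

- $\mu(uB)=u^{-\nu}\mu(B)$ for $u>0$, and $\mu_1:=\mu\{\|y\|>1\}\in(0,\infty)$;
- $N\,\mathbb P(X/b_N\in B)\to\mu(B)$ for all Borel sets $B$ bounded away from $0$ with $\mu(\partial B)=0$.

The density has a *power tail of index* $\nu$ if $f(x)/\lambda(x)\to1$ as $\|x\|\to\infty$, where $\lambda$ is positive, continuous and homogeneous of degree $-(m+\nu)$ on $\mathbb R^m\setminus\{0\}$. In that case $X$ is regularly varying, and we take $b_N=N^{1/\nu}$ and $\mu(dy)=\lambda(y)\,dy$.

Two Poisson processes appear in the limits. The first, $\Pi$, has intensity $\mu$ and describes the extreme observations. Put

$$Y_\varepsilon=\sum_{y\in\Pi,\ \|y\|>\varepsilon}\rho_k(y,\Pi)^s.$$

The second, $\mathcal H$, has unit intensity on $\mathbb R^m$. Give its points independent uniform marks in $[0,1]$, and let $\mathcal H_t$ consist of the points with mark at most $t$. Define

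$$\xi(\eta)=\kappa\Big[\rho_k(0,\eta)^s+\sum_{y\in\eta}\big(\rho_k(y,\eta\cup\{0\})^s-\rho_k(y,\eta)^s\big)\Big],\qquad \tau^2=\int_0^1\operatorname{Var}\big(\mathbb E[\xi(\mathcal H)\mid\mathcal H_t]\big)\,dt.$$

The constant $\tau^2$ depends only on $m,k,q$. We show below that $0<\tau^2<\infty$.

**Theorem 6.**

1. Let $X$ be regularly varying with index $\nu>s$, where $\gamma(\nu)<1/2$. Then $Z=\lim_{\varepsilon\to0}(Y_\varepsilon-\mathbb EY_\varepsilon)$ exists in $L^p$ for $1\le p<\nu/s$, and
$$N^qb_N^{-s}(\hat G_N-\mathbb E\hat G_N)\xrightarrow{d}\kappa Z,$$
with convergence of the absolute moments of these orders. Moreover, $\mathbb P(Z>z)\sim\mu_1z^{-\nu/s}$ as $z\to\infty$.

2. Let $f$ have a power tail of index $\nu$, where $\gamma(\nu)=1/2$. Put $\Lambda=\nu^{-1}\int_{\|y\|=1}\lambda^{2q-1}$, the integral being with respect to surface measure. Then
$$\sqrt{N/\log N}\,(\hat G_N-\mathbb E\hat G_N)\xrightarrow{d}\mathcal N\big(0,(\tau^2+q^2)\Lambda\big).$$

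3. Let $f$ be any density with $\gamma(r_c(f))>1/2$. Then
$$\sqrt N\,(\hat G_N-\mathbb E\hat G_N)\xrightarrow{d}\mathcal N\big(0,(\tau^2+q^2)G_{2q-1}-q^2G_q^2\big).$$

To centre at $G_q$ we need the bias, for which we assume smoothness.

**Theorem 7.** Let $f$ be positive and twice continuously differentiable, with a power tail of index $\nu$ and $\|\nabla^2f(x)\|=O(\|x\|^{-m-\nu-2})$ as $\|x\|\to\infty$. Suppose that $\gamma=\gamma(\nu)>0$. If $\gamma<2/m$, then

$$N^\gamma(\mathbb E\hat G_N-G_q)\to\beta:=\int_{\mathbb R^m}\big[\kappa\lambda(y)\,\mathbb E\rho_k(y,\Pi)^s-\lambda(y)^q\big]\,dy,$$

and the integral converges absolutely. The bias is $O(N^{-2/m}\log N)$ if $\gamma=2/m$, and $O(N^{-2/m})$ if $\gamma>2/m$.

**Remark 8.** If $\gamma<\min(1/2,2/m)$ in Theorem 7, then $N^\gamma(\hat G_N-G_q)\xrightarrow{d}\beta+\kappa Z$. If also $\nu>2s$, we obtain the exact mean squared error

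$$\mathbb E(\hat G_N-G_q)^2\sim(\beta^2+\kappa^2\,\mathbb EZ^2)\,N^{-2\gamma}$$

in a range where Theorem 2(2) does not apply. Here $Z$ has finite variance and a power tail, so it is neither Gaussian nor stable. The delta method gives the corresponding limit law for $\hat H_N$.

### 3.2 Proof of Theorem 3

The letter $C$ denotes a constant that may depend on $m,k,q,f$ and on fixed exponents. We use Rosenthal's inequality for independent non-negative variables and $p\ge1$:

$$\Big\|\sum\zeta_i\Big\|_p\le C\sum\mathbb E\zeta_i+C\Big(\sum\mathbb E\zeta_i^p\Big)^{1/p}. \tag{5}$$

Following Yukich (1998) and Penrose and Yukich (2011), we divide space into annuli. Let $A_0=\mathcal B(0,2)$ and $A_0^+=\mathcal B(0,4)$, and for $j\ge1$ let

$$A_j=\{2^j<\|x\|\le2^{j+1}\},\qquad A_j^+=\{2^{j-1}\le\|x\|\le2^{j+2}\}.$$

Put $\pi_j=\mathbb P(X\in A_j^+)$. For $x\in A_j$, define the capped distance $\tilde\rho_k(x,\mathcal X)=\min\{\rho_k(x,\mathcal X),2^{j-1}\}$. For a Borel set $B$ and a finite set $\mathcal X$, let

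$$T_B(\mathcal X)=\sum_{x\in\mathcal X\cap B}\tilde\rho_k(x,\mathcal X)^s,\qquad D_xT_B(\mathcal X)=T_B(\mathcal X)-T_B(\mathcal X\setminus\{x\}),$$

and write $T=T_{\mathbb R^m}$.

**Lemma 9.**

(a) Let $B\subset A_j$ and $n_j=\operatorname{card}(\mathcal X\cap A_j^+)$. Then $T_B(\mathcal X)$ depends only on $\mathcal X\cap A_j^+$, and $|D_xT_B(\mathcal X)|\le C2^{js}$. For $p\ge1$,

$$\sum_{x\in\mathcal X}|D_xT_B(\mathcal X)|^p\le C\,2^{jsp}\,n_j^{(1-\alpha p)_+}.$$

(b) Suppose that $\operatorname{card}\mathcal X>k$, and let $R$ be the $(k+1)$th smallest norm in $\mathcal X$. For $u\ge1$,

$$\sum_{x\in\mathcal X,\ \|x\|\le u}\big(\rho_k(x,\mathcal X)^s-\tilde\rho_k(x,\mathcal X)^s\big)\le C(u^s+R^s).$$

*Proof.* Consider the open balls with centres $y\in\mathcal X\cap A_j$ and radii $\tilde\rho_{k+1}(y,\mathcal X)/2$. No point lies in $k+2$ of them, since otherwise the centre $y$ of the largest would have $k+1$ neighbours at distance less than $\rho_{k+1}(y,\mathcal X)$. Comparing volumes gives

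$$\sum_{y\in\mathcal X\cap A_j}\tilde\rho_{k+1}(y,\mathcal X)^m\le C2^{jm}. \tag{6}$$

For distinct $x,y\in\mathcal X$, say that $x$ *influences* $y$ if $\|x-y\|<\rho_k(y,\mathcal X\setminus\{x\})$. Only then can deleting $x$ change the $k$-nearest neighbour distance of $y$. Since $\rho_k(y,\mathcal X\setminus\{x\})\le\rho_{k+1}(y,\mathcal X)$, each $y$ is influenced by at most $k$ points.

Each $x$ influences at most $C$ points, by the cone argument of Stone (1977) and Bickel and Breiman (1983). Indeed, cover $\mathbb R^m$ by finitely many cones with apex $x$ and angular diameter at most $\pi/3$. Among any $k+1$ points of $\mathcal X\setminus\{x\}$ in one cone, the point $y$ farthest from $x$ has the other $k$ within distance $\|x-y\|$, so it is not influenced by $x$.

Now $|D_xT_B|$ is at most the sum of $\tilde\rho_{k+1}(y,\mathcal X)^s$ over those $y\in\mathcal X\cap A_j$ that equal $x$ or are influenced by $x$. Hence $|D_xT_B|\le C2^{js}$ and

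$$\sum_x|D_xT_B|^p\le C\sum_{y\in\mathcal X\cap A_j}\tilde\rho_{k+1}(y,\mathcal X)^{m\alpha p}.$$

The bound in (a) follows from (6), using Hölder's inequality when $\alpha p<1$. The dependence on $\mathcal X\cap A_j^+$ alone is a consequence of the cap.

For (b), note that

$$\rho_k(x,\mathcal X)\le\|x\|+R. \tag{7}$$

At most $k$ points have $\|x\|<R$, and each contributes at most $(2R)^s$. Every other point of $A_j$ contributes at most $C2^{js}$. By (6), at most $C$ points of $A_j$ have $\rho_k>\tilde\rho_k$. Summing over $2^j\le u$ proves (b). ∎

Write $\overline V=V-\mathbb EV$, and let $\mathbb E_i$ denote conditional expectation given $X_1,\dots,X_i$.

**Lemma 10.** Let $B\subset A_j$, $p\ge2$ and $u=n\pi_j$. Then

$$\big\|\overline{T_B(\mathcal X_n)}\big\|_p\le C2^{js}(1+u)^\theta,\qquad \Big\|\max_{N\le n}\big|\overline{T_B(\mathcal X_N)}\big|\Big\|_p\le C2^{js}u^{1/p}(1+u)^\theta.$$

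*Proof.* Let $\Delta_i=D_{X_i}T_B(\mathcal X_n)$. Since $T_B(\mathcal X_n\setminus\{X_i\})$ does not involve $X_i$,

$$\overline{T_B(\mathcal X_n)}=\sum_{i=1}^n(\mathbb E_i-\mathbb E_{i-1})\Delta_i. \tag{8}$$

Burkholder's inequality bounds the $L^p$ norm of a martingale by $C$ times that of its square function (Hall and Heyde 1980, Theorem 2.10). The inequality of Stein (1970, Chapter IV) states that, for any filtration $(\mathcal F_i)$, any variables $\Delta_i$ and $1<p<\infty$,

$$\Big\|\Big(\sum(\mathbb E[\Delta_i\mid\mathcal F_i])^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum\Delta_i^2\Big)^{1/2}\Big\|_p.$$

Together they bound the norm of (8) by $C\|(\sum\Delta_i^2)^{1/2}\|_p$; compare Boucheron *et al.* (2005). By Lemma 9(a) this is at most $C2^{js}\|n_j^\theta\|_p$. As $n_j$ is binomial with mean $u$, the first bound follows from (5).

If $u\le1$, the second bound follows from $0\le T_B(\mathcal X_N)\le2^{js}n_j$ and (5). If $u>1$, divide $\{1,\dots,n\}$ into at most $2u$ blocks of at most $\lceil1/\pi_j\rceil$ consecutive integers. The number $n'$ of indices $i$ in a given block with $X_i\in A_j^+$ is binomial with mean at most $2$. By Lemma 9(a), within the block $\overline{T_B(\mathcal X_N)}$ differs from its initial value by at most $C2^{js}(n'+2)$. Its maximum modulus over the block therefore has $L^p$ norm at most $C2^{js}(1+u)^\theta$. Summing $p$th powers over the blocks gives the second bound. ∎

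We return to Theorem 3. By (4), it suffices to prove the corresponding statements for $N^{-s/r}L_N$ in place of $N^{\gamma(r)}\hat G_N$. The assumption on $r$ gives $r>s$ and $\theta r<s$. Statement 2 clearly implies statement 3.

*Statement 1 implies statement 2.* The numbers $a_j=2^{jr}\pi_j$ are summable. Take any $p\ge2$ so large that $\delta=s-r(\theta+1/p)>0$, and put

$$U_l=2^{-ls}\sum_{j\le l}\ \max_{N\le2^{lr}}\big|\overline{T_{A_j}(\mathcal X_N)}\big|.$$

Lemma 10, with $u\le a_j2^{(l-j)r}$, gives $\|U_l\|_p\le C\sum_{j\le l}a_j^{1/p}2^{-(l-j)\delta}$. By Jensen's inequality,

$$\sum_l\mathbb EU_l^p\le C\sum_l\sum_{j\le l}a_j2^{-(l-j)\delta}<\infty.$$

Thus $U_l\to0$ almost surely and in every $L^p$.

For $2^{(l-1)r}<N\le2^{lr}$, let $Q_N=L_N-\sum_{j\le l}T_{A_j}(\mathcal X_N)$. Lemma 9(b) gives

$$0\le L_N-T(\mathcal X_N)\le C\big(1+\max_{i\le N}\|X_i\|\big)^s. \tag{9}$$

Points of $A_j$ with $j>l$ have norm greater than $N^{1/r}$. Hence, for $0<\varepsilon<1$ and with $C$ independent of $\varepsilon$,

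$$0\le Q_N\le C\big(1+\varepsilon^sN^{s/r}+J_N\big),\qquad J_N=\sum_{i\le N}\|X_i\|^s\,\mathbf 1\{\|X_i\|>\varepsilon N^{1/r}\}.$$

By the Borel–Cantelli lemma, $\max_{i\le N}\|X_i\|=o(N^{1/r})$ almost surely, so $J_N=0$ eventually. Also

$$\mathbb EJ_N\le\varepsilon^{s-r}N^{s/r}\,\mathbb E\big[\|X\|^r;\|X\|>\varepsilon N^{1/r}\big]=o(N^{s/r}).$$

If $p\ge r/s$ and $M_{ps}(f)<\infty$, then (5) gives $\|J_N\|_p=o(N^{s/r})+o(N^{1/p})=o(N^{s/r})$. Letting $\varepsilon\to0$, we see that $N^{-s/r}Q_N\to0$ almost surely and in $L^p$. The value $p=r/s>1$ is always allowed. This proves statement 2, and the $L^p$ convergence whenever $M_{ps}(f)<\infty$.

Conversely, $L_N\ge(\|X_1\|-\max_{2\le i\le N}\|X_i\|)_+^s$, so $\mathbb EL_N^p=\infty$ if $M_{ps}(f)=\infty$.

*Statement 3 implies statement 1.* We first show that $L_N-L_{N-1}$ is bounded in probability. If its modulus exceeds $Cv^s$, then $X_N$ equals or influences a point $y$ with $\rho_{k+1}(y,\mathcal X_N)>v$. By exchangeability, for $N\ge k+2$ this has probability at most

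$$(k+1)\,\mathbb P\big(\rho_{k+1}(X_1,\mathcal X_N)>v\big)\le(k+1)\,\mathbb P\big(\rho_{k+1}(X_1,\mathcal X_{k+2})>v\big),$$

which tends to $0$ as $v\to\infty$. So if $N^{-s/r}(L_N-c_N)$ is almost surely bounded, the constants satisfy $c_N-c_{N-1}=O(N^{s/r})$. Consequently

$$L_N-L_{N-1}=O(N^{s/r})\quad\text{almost surely}. \tag{10}$$

Suppose that $M_r(f)=\infty$. Put $\zeta_i=1+\|X_i\|^r$ and $S_N=\zeta_1+\dots+\zeta_N$, and fix $K\ge1+3^r$. We claim that, almost surely, $\zeta_N>KS_{N-1}$ infinitely often. This fact goes back to Kesten (1971), and we include a proof.

Let $h(v)=\mathbb E\min(\zeta_1,Kv)$ and $g(v)=\mathbb P(\zeta_1>Kv)/h(v)$. Then $g$ is non-increasing. Since $Kg=(\log h)'$ almost everywhere and $h\to\infty$,

$$\sum_{N\ge2}\zeta_Ng(S_{N-1})\ge\int_{S_1}^\infty g(v)\,dv=\infty. \tag{11}$$

Let $F$ be the event that $\zeta_N\le KS_{N-1}$ eventually. By the conditional Borel–Cantelli lemma, $\sum\mathbb E_{N-1}\mathbf 1\{\zeta_N>KS_{N-1}\}<\infty$ almost surely on $F$. The terms of this series are the conditional means of the non-negative variables $\min(\zeta_N,KS_{N-1})g(S_{N-1})$. These variables therefore have a finite sum almost surely on $F$. On $F$ they eventually equal the terms of (11), so $\mathbb P(F)=0$, as claimed.

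If $\zeta_N>KS_{N-1}$, then $\|X_N\|^r\ge(K-1)(N-1)$ and $\|X_N\|\ge3\max_{i<N}\|X_i\|$. For $N\ge k+2$, the point $X_N$ then influences no earlier point, and

$$L_N-L_{N-1}\ge(2/3)^s\big((K-1)(N-1)\big)^{s/r}.$$

As $K$ is arbitrarily large, this contradicts (10). ∎

### 3.3 Proof of Theorem 6

*Proof of part 1.* We use the point process method for heavy-tailed sums, and the following standard facts (Resnick 2007, Chapters 2 and 6).

- For each $\varepsilon>0$, the points of $\Pi_N=\mathcal X_N/b_N$ outside $\mathcal B(0,\varepsilon)$ converge in distribution, in number and position, to those of $\Pi$.
- For $0\le r<\nu$ and $\varepsilon>0$, the sequence $Nb_N^{-r}\,\mathbb E[\|X\|^r;\|X\|>\varepsilon b_N]$ is bounded (Karamata's theorem).
- For $\nu'>\nu$, we have $1+N\pi_j\le C(b_N2^{-j})^{\nu'}$ whenever $2^j\le b_N$ (Potter's bound).

Let $R_N$ be the $(k+1)$th smallest norm in $\mathcal X_N$. It is non-increasing in $N$, and

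$$\mathbb P(R_N>v)\le N^k\,\mathbb P(\|X\|>v)^{N-k}. \tag{12}$$

Hence each moment of $R_N$ is bounded for large $N$. For $0<\varepsilon\le1$, write $b_N^{-s}L_N=Y_{N,\varepsilon}+V_{N,\varepsilon}$, where $Y_{N,\varepsilon}$ collects the terms with $\|X_i\|>\varepsilon b_N$.

Consider first the outer sum, and let $0<\varepsilon'<\varepsilon$. The ball $\mathcal B(0,\varepsilon')$ contains infinitely many points of $\Pi$. With probability tending to one, it also contains at least $k$ points of $\Pi_N$. On this event, moving all points of the ball to the origin shows that, for $\|y\|>\varepsilon$,

$$\Big|\rho_k(y,\Pi_N)-\min\big\{\|y\|,\ \rho_k(y,\Pi_N\setminus\mathcal B(0,\varepsilon'))\big\}\Big|\le\varepsilon'. \tag{13}$$

The same holds for $\Pi$. The minimum is a continuous function of $y$ and of the finitely many points outside the ball. Letting $N\to\infty$ and then $\varepsilon'\to0$ gives $Y_{N,\varepsilon}\xrightarrow{d}Y_\varepsilon$. This holds jointly for finitely many values of $\varepsilon$, and jointly with the points themselves.

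By (7),

$$Y_{N,\varepsilon}\le Cb_N^{-s}\Big(R_N^s+\sum_{i\le N}\|X_i\|^s\,\mathbf 1\{\|X_i\|>\varepsilon b_N\}\Big).$$

For fixed $\varepsilon$, this is bounded in $L^p$ for $1\le p<\nu/s$, by (5). In particular $\mathbb EY_{N,\varepsilon}\to\mathbb EY_\varepsilon$.

For the inner sum, note that $\gamma(\nu)<1/2$ implies $\theta\nu<s$. Choose $\nu'>\nu$ with $\delta=s-\theta\nu'>0$. Apply Lemma 9(b), and Lemma 10 with $B=A_j\cap\mathcal B(0,\varepsilon b_N)$. For every $p\ge2$ we get

$$\limsup_N\|\overline{V_{N,\varepsilon}}\|_p\le C\varepsilon^s+C\limsup_N\sum_{2^j\le\varepsilon b_N}(2^j/b_N)^\delta\le C\varepsilon^\delta, \tag{14}$$

with $C$ independent of $\varepsilon$.

Since $\overline{Y_{N,\varepsilon'}}-\overline{Y_{N,\varepsilon}}=\overline{V_{N,\varepsilon}}-\overline{V_{N,\varepsilon'}}$, Fatou's lemma gives $\|\overline{Y_{\varepsilon'}}-\overline{Y_\varepsilon}\|_p\le C\varepsilon^\delta$ for $\varepsilon'<\varepsilon$. Hence $Z$ exists, and $\|Z-\overline{Y_\varepsilon}\|_p\le C\varepsilon^\delta$ for every $p$. Together with (14), this proves $b_N^{-s}\overline{L_N}\xrightarrow{d}Z$. The sequence is bounded in $L^p$ for every $1\le p<\nu/s$, so these absolute moments converge.

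It remains to find the tail. As $Z-Y_1$ has all moments, it suffices to consider $Y_1$. Since $\Pi$ accumulates at the origin, $\rho_k(y,\Pi)\le\|y\|$. Thus $Y_1$ is at most $\sum_{y\in\Pi,\|y\|>1}\|y\|^s$, a compound Poisson sum of Pareto variables whose tail is asymptotic to $\mu_1z^{-\nu/s}$.

For the lower bound, let $u=z^{1/s}\ge1$. If exactly one point of $\Pi$ lies outside $\mathcal B(0,\varepsilon u)$, and its norm exceeds $(1+\varepsilon)u$, then $Y_1>z$. This event has probability

$$\mu_1\big((1+\varepsilon)u\big)^{-\nu}\exp\big(-\mu_1(\varepsilon u)^{-\nu}\big).$$

Letting $z\to\infty$ and then $\varepsilon\to0$ completes the proof of part 1. ∎

Parts 2 and 3 are the case $c=0$ of the next result. The case $c=q$ is needed in Section 4.

**Proposition 11.** Under the hypothesis of Theorem 6(2), called the *critical case*, put $v_N=\log N$ and $\Lambda_0=0$. Under that of Theorem 6(3), called the *regular case*, put $v_N=1$, $\Lambda=G_{2q-1}$ and $\Lambda_0=G_q^2$. In both cases, for every real $c$,

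$$\sqrt{\frac N{v_N}}\Big[\hat G_N-\mathbb E\hat G_N-\frac cN\sum_{i=1}^N\big(f(X_i)^{-\alpha}-G_q\big)\Big]\xrightarrow{d}\mathcal N\big(0,\ \tau^2\Lambda+(q-c)^2(\Lambda-\Lambda_0)\big). \tag{15}$$

*Proof.* The use of martingale differences and a stabilizing add-one cost follows Kesten and Lee (1996) and Penrose and Yukich (2001). For variance formulae in terms of time marks, see Last and Penrose (2011).

*Step 1: the add-one cost.* Let $\mathcal S_K$ be the set of configurations having at least $k+1$ points in every ball $\mathcal B(z,K/8)$ with $\|z\|\le K/2$. Suppose that $\eta\in\mathcal S_K$. Then $\rho_k(y,\eta)\le K/8$ for $\|y\|\le K/2$. An added point at the origin influences no $y$ with $\|y\|>K/2$, as one sees by taking $z=Ky/(4\|y\|)$.

Thus $\xi_K=\xi\mathbf 1_{\mathcal S_K}$ depends only on $\eta\cap\mathcal B(0,K)$, and $|\xi_K|\le CK^s$ by the cone argument. Covering $\mathcal B(0,K/2)$ by a bounded number of balls of radius $K/16$ gives $\mathbb P(\mathcal H\notin\mathcal S_K)\le Ce^{-K^m/C}$. Hence $\xi(\mathcal H)\in L^2$, and $\xi_K(\mathcal H)\to\xi(\mathcal H)$ in $L^2$ as $K\to\infty$.

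Next, $\kappa\,\mathbb E\rho_k(0,\mathcal H)^s=1$. The event $\rho_k(0,\mathcal H\cup\{z\})\le u<\rho_k(0,\mathcal H)$ occurs exactly when $\|z\|\le u$ and $\mathcal B(0,u)$ contains $k-1$ points of $\mathcal H$. Mecke's formula, translation invariance and the substitution $v=V_mu^m$ give

$$\mathbb E\xi(\mathcal H)=1-\kappa V_m^{-\alpha}\int_0^\infty\frac{v^ke^{-v}}{\Gamma(k)}\,\alpha v^{\alpha-1}\,dv=1-\alpha=q.$$

For $k=1$ this is formula (2.21) of Penrose and Yukich (2013).

Since $\mathbb P(\mathcal H\in\mathcal S_K)>0$ for arbitrarily small $K$, the variable $\xi(\mathcal H)$ is not almost surely equal to $q$. By martingale convergence, $\mathbb E[\xi(\mathcal H)\mid\mathcal H_t]\to\xi(\mathcal H)$ in $L^2$ as $t\uparrow1$. Therefore $0<\tau^2<\infty$.

*Step 2: local Poisson approximation.* In both cases $\alpha<1/2$.

In the regular case, $M_r(f)<\infty$ for some $r$ with $r(1-2\alpha)>2s$, and so $\pi_j\le C2^{-jr}$. By Hölder's inequality, $G_{2q-1}\le C\sum_j2^{2js}\pi_j^{1-2\alpha}<\infty$, whence also $G_q<\infty$. Put

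$$\mathcal E_N=\{f\ge1/\log N\},\qquad w_N\equiv1.$$

In the critical case, $s=\nu(1/2-\alpha)$ and $\pi_j\le C2^{-j\nu}$. At infinity, the functions $f^{-\alpha}$, $f^q$ and $f^{2q-1}$ are of order $\|x\|^{\nu/2}$, $\|x\|^{-m-\nu/2}$ and $\|x\|^{-m}$ respectively. Put

$$\mathcal E_N=\{\log N\le\|x\|\le b_N/\log N\},\qquad w_N(x)=\min(1+\|x\|,b_N)^{\nu/2}.$$

In both cases, let $\phi_N=f^{-\alpha}\mathbf 1_{\mathcal E_N}$ and $\ell_N(x)=(Nf(x))^{-1/m}$. Then $\sup\phi_N^2=o(N)$, and $\ell_N(x)/(1+\|x\|)\to0$ uniformly on $\mathcal E_N$. The measure $\chi_N(dx)=v_N^{-1}\phi_N^2f\,dx$ has total mass tending to $\Lambda$.

For fixed $K$, let

$$e_N(x)=\min\Big\{1,\ \frac1N+\int_{\mathcal B(0,K)}\Big|\frac{f(x+\ell_N(x)y)}{f(x)}-1\Big|\,dy\Big\}.$$

In the critical case, $e_N\to0$ uniformly on $\mathcal E_N$. In the regular case, $e_N\to0$ almost everywhere on $\{f>0\}$, by Lebesgue's differentiation theorem.

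Take $tN+O(1)$ of the observations, restrict them to $\mathcal B(x,K\ell_N(x))$, and rescale this ball to $\mathcal B(0,K)$. We use the following approximation.

**(P)** The resulting process is within total variation distance $O(e_N(x))$ of a Poisson process of intensity $t$. For two disjoint such balls, centred at $x$ and $x'$, the pair of processes is within $O(e_N(x)+e_N(x'))$ of an independent pair of such Poisson processes.

The implied constants depend on $K$. To verify (P), we may assume $e_N<1$ at the centres, so the balls have probability $O(1/N)$. Replacing the binomial number of points in them by a Poisson number then costs $O(1/N)$. Finally, the total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities.

*Step 3: localisation.* Put

$$\Delta_i=\kappa N^\alpha D_{X_i}T(\mathcal X_N),\qquad \eta_i=\frac{(\mathcal X_N\setminus\{X_i\})-X_i}{\ell_N(X_i)},\qquad F_i=\{X_i\in\mathcal E_N,\ \eta_i\in\mathcal S_K\}.$$

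The cap at a point $y$ is at least $(1+\|y\|)/6$. For large $N$ and $x\in\mathcal E_N$, it therefore exceeds $K\ell_N(x)/8$ throughout $\mathcal B(x,K\ell_N(x)/2)$. By Step 1 and scaling,

$$\Delta_i\mathbf 1_{F_i}=\phi_N(X_i)\,\xi_K(\eta_i).$$

We claim that

$$\lim_{K\to\infty}\limsup_{N\to\infty}\ v_N^{-1}\,\mathbb E[\Delta_1^2;F_1^c]=0. \tag{16}$$

Take $2<p<1/\alpha$. Each point lies in a bounded number of the sets $A_j^+$. Exchangeability, Lemma 9(a) and Jensen's inequality therefore give

$$\mathbb E\big[|\Delta_1|^pw_N(X_1)^{2-p}\big]\le CN^{\alpha p-1}\sum_j\Big(\inf_{A_j^+}w_N\Big)^{2-p}2^{jsp}\min\big\{(N\pi_j)^{1-\alpha p},\,N\pi_j\big\}.$$

In the regular case, this is at most $C\sum_j2^{j(sp-r(1-\alpha p))}$, which is finite for $p$ close to $2$.

In the critical case, take $p$ so close to $2$ that $sp<\nu$. Each $j$ with $2^j\le b_N$ contributes $O(1)$, because $(2-p)\nu/2+sp-\nu(1-\alpha p)=0$. The remaining indices contribute at most $CN^{\alpha p+1-p/2}b_N^{sp-\nu}=C$ in total.

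The weighted moment is thus $O(v_N)$ in both cases. By Hölder's inequality,

$$v_N^{-1}\,\mathbb E[\Delta_1^2;F_1^c]\le C\Big(v_N^{-1}\,\mathbb E[w_N(X_1)^2;F_1^c]\Big)^{1-2/p}.$$

We have $\mathbb Ew_N(X)^2=O(v_N)$ and $\mathbb E[w_N(X)^2;X\notin\mathcal E_N]=o(v_N)$. In the critical case the latter expectation is $O(\log\log N)$. By (P), the upper limit of the expression in parentheses is at most $C\,\mathbb P(\mathcal H\notin\mathcal S_K)$, with $C$ independent of $K$. This proves (16).

*Step 4: the martingale.* Define

$$d_i=(Nv_N)^{-1/2}(\mathbb E_i-\mathbb E_{i-1})\big[\phi_N(X_i)(\xi_K(\eta_i)-c)\big].$$

For fixed $K$, these martingale differences are bounded by a constant tending to zero. By the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1), if $\sum\mathbb E_{i-1}d_i^2$ converges in probability to a constant, then $\sum d_i$ converges to the centred normal law with that variance.

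Let $g_i(x)$ be the conditional mean of $\xi_K(\eta_i)-c$ given $X_1,\dots,X_{i-1}$ and $X_i=x$. These functions are uniformly bounded, and

$$\sum_i\mathbb E_{i-1}d_i^2=\frac1N\sum_i\Big[\int g_i^2\,d\chi_N-\frac1{v_N}\Big(\int g_i\phi_Nf\,dx\Big)^2\Big]. \tag{17}$$

Fix $0<t<1$, let $i=\lceil tN\rceil$, and put $\Phi_t=\mathbb E[\xi_K(\mathcal H)-c\mid\mathcal H_t]$. Apply (P) first to $X_{i+1},\dots,X_N$, which are integrated out in $g_i$, and then to $X_1,\dots,X_{i-1}$. For $l=1,2$ this gives

$$\mathbb Eg_i(x)^l=\mathbb E\Phi_t^l+O(e_N(x)),\qquad \mathbb E\big[g_i(x)^lg_i(x')^l\big]=(\mathbb E\Phi_t^l)^2+O(e_N(x)+e_N(x')),$$

where the second relation requires the two balls to be disjoint.

The pairs $(x,x')$ whose balls meet have $\chi_N\otimes\chi_N$-measure tending to zero. In the regular case, this is because they shrink to the diagonal and $\chi_N\le f^{2q-1}dx$. In the critical case, they satisfy $1/3\le\|x'\|/\|x\|\le3$ for large $N$, so their measure is $O(1/\log N)$.

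Computing the first two moments now shows that $\int g_i^2\,d\chi_N\to\Lambda\,\mathbb E\Phi_t^2$ in $L^2$. In the regular case, the same argument gives $\int g_i\phi_Nf\,dx\to G_q\,\mathbb E\Phi_t$ in $L^2$. In the critical case, the second term in the brackets in (17) is $O(1/\log N)$, since $G_q<\infty$. By bounded convergence in $t$, the sum (17) converges in $L^1$ to

$$\Lambda\int_0^1\mathbb E\Phi_t^2\,dt-\Lambda_0\big(\mathbb E\xi_K(\mathcal H)-c\big)^2.$$

By Step 1, this tends to the variance in (15) as $K\to\infty$.

*Step 5: the remainders.* We may replace $(N-1)^\alpha$ by $N^\alpha$ in (4), because the case $c=0$ for the modified estimator shows that the change is negligible. By the decomposition (8) applied to $T$, the left side of (15) then differs from $\sum d_i$ by three terms.

The first is $(Nv_N)^{-1/2}\sum(\mathbb E_i-\mathbb E_{i-1})[\Delta_i\mathbf 1_{F_i^c}]$. Its second moment is at most $v_N^{-1}\mathbb E[\Delta_1^2;F_1^c]$, which is controlled by (16).

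The second comes from $L_N-T(\mathcal X_N)$. By (9), its $L^1$ norm is at most $Cv_N^{-1/2}N^{1/2-q}\,\mathbb E(1+\max_{i\le N}\|X_i\|)^s$. This is $O(N^{1/2-\gamma(r)})=o(1)$ in the regular case and $O(v_N^{-1/2})$ in the critical case.

The third is $-c(Nv_N)^{-1/2}$ times the centred sum of $f(X_i)^{-\alpha}\mathbf 1\{X_i\notin\mathcal E_N\}$. In the regular case, its variance is at most $c^2\int_{\mathcal E_N^c}f^{2q-1}\to0$. In the critical case, the part from $\|X_i\|\le b_N$ has variance $O(\log\log N/\log N)$. The other part has $L^1$ norm at most $2|c|(N/v_N)^{1/2}\int_{\|x\|>b_N}f^q=O(v_N^{-1/2})$.

Letting $N\to\infty$ and then $K\to\infty$ proves (15), and completes the proof of Theorem 6. ∎

### 3.4 Proof of Theorem 7

We compare the volume of a nearest neighbour ball with its probability, as Berrett *et al.* (2019) do for Shannon entropy. Fix $x$, and put

$$w=1+\|x\|,\qquad \rho=\rho_k(x,\mathcal X_{N-1}),\qquad U=\int_{\mathcal B(x,\rho)}f,\qquad \tilde U=V_m\rho^mf(x).$$

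Then

$$\mathbb E\hat G_N-G_q=\int f^qh_N\,dx,\qquad h_N(x)=\frac{\Gamma(k)}{\Gamma(k+\alpha)}(N-1)^\alpha\,\mathbb E\tilde U^\alpha-1.$$

The variable $U$ has the $\mathrm{Beta}(k,N-k)$ distribution. So for $t>0$,

$$\mathbb EU^t=\frac{\Gamma(k+t)}{\Gamma(k)}N^{-t}\big(1+O(1/N)\big).$$

The ratio $f(x)/w^{-m-\nu}$ is bounded away from zero and infinity. If $\rho\le w/2$, then $U$ and $\tilde U$ are comparable. Taylor's formula gives $|U-\tilde U|\le C\tilde U(\rho/w)^2$, because the linear term integrates to zero. If $w/2<\rho\le w$, we still have $\tilde U\le CU$. Hence, whenever $\rho\le w$,

$$|\tilde U^\alpha-U^\alpha|\le CU^\alpha(\rho/w)^2\le CU^\alpha\min\{1,(w^\nu U)^{2/m}\}.$$

If $\rho>w$, then (7) gives $R_{N-1}>1$ and $\rho\le wR_{N-1}$, so that $|\tilde U^\alpha-U^\alpha|\le CR_{N-1}^s$. By (12), $\mathbb E[R_{N-1}^s;R_{N-1}>1]$ decays exponentially. Therefore

$$|h_N(x)|\le C\min\{1,(\|x\|^\nu/N)^{2/m}\}+CN^{-\min(1,2/m)}. \tag{18}$$

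Since $f^q\le Cw^{-m-\nu\gamma}$ and $\gamma<1$, integrating (18) proves the assertions for $\gamma\ge2/m$.

Now let $\gamma<2/m$. Write $h_N=h_N^{(1)}+h_N^{(2)}$, where the two parts are bounded by the respective terms of (18). The second part contributes $o(N^{-\gamma})$. For the first, the substitution $x=b_Ny$ gives

$$N^\gamma\int f^qh_N^{(1)}\,dx=\int\big(b_N^{m+\nu}f(b_Ny)\big)^q\,h_N^{(1)}(b_Ny)\,dy.$$

The integrand is dominated by the integrable function $C\|y\|^{-m-\nu\gamma}\min\{1,\|y\|^{2\nu/m}\}$.

For $y\ne0$, the argument at (13) shows that $\rho/b_N\xrightarrow{d}\rho_k(y,\Pi)$. The $s$th moments converge by (7) and (12). Thus $h_N^{(1)}(b_Ny)\to\kappa\lambda(y)^\alpha\,\mathbb E\rho_k(y,\Pi)^s-1$, and dominated convergence completes the proof. ∎

## 4 Hypothesis tests

Let $\nu>2$ and $q=1-2/(\nu+m)$, and let $\hat\Omega_N$ be the sample covariance matrix. For the hypothesis $X\sim T_m(a,\Sigma,\nu)$, Çadirci *et al.* (2025) proposed the statistic

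$$W_N=\tfrac12\log\big|(1-2/\nu)\hat\Omega_N\big|+c_2-\hat H_N.$$

The Student density satisfies the assumptions of Theorem 7, with

$$r_c(f)=\nu,\qquad s=\frac{2m}{\nu+m}<2,\qquad \gamma(\nu)=1-\frac2\nu.$$

Thus Theorem 2(2) applies only when $\nu>4$. The three parts of Theorem 6 correspond to $2<\nu<4$, $\nu=4$ and $\nu>4$. Define the deterministic centring $\beta_N=-\alpha^{-1}\log(\mathbb E\hat G_N/G_q)$, which tends to zero by Theorem 7.

**Theorem 12.** Suppose that $X\sim T_m(a,\Sigma,\nu)$.

1. If $2<\nu<4$, then
$$N^{1-2/\nu}(W_N-\beta_N)\xrightarrow{d}\frac S2-\frac{\kappa Z}{\alpha G_q}.$$
Here $S$ is the $(\nu/2)$-stable limit, as $\varepsilon\to0$, of the centred sums $\sum_{y\in\Pi,\|y\|>\varepsilon}y'\Omega^{-1}y$, formed from the same process $\Pi$ as $Z$. The limit has an infinite absolute moment of order $\nu/2$.

2. If $\nu=4$, then
$$\sqrt{N/\log N}\,(W_N-\beta_N)\xrightarrow{d}\mathcal N\Big(0,\ \tau^2\,\frac{m(m+4)^2}{8(m+2)}\Big).$$

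3. If $\nu>4$, then
$$\sqrt N\,(W_N-\beta_N)\xrightarrow{d}\mathcal N\Big(0,\ \tau^2\,\frac{(\nu+m)^2(\nu-2)(\nu+m-4)}{4(\nu-4)(\nu+m-2)}\Big).$$

If $m\le3$, then $\beta_N$ may be omitted in parts 2 and 3. If $m\le4$, then $N^{1-2/\nu}\beta_N\to-\beta/(\alpha G_q)$ in part 1.

*Proof.* By translation invariance we may take $a=0$. Let $\varepsilon_N$ be the reciprocal of the normalising factor in the relevant part. Theorem 6 gives $\hat G_N-\mathbb E\hat G_N=O_{\mathbb P}(\varepsilon_N)$.

We also have $N^{-1}\sum X_iX_i'-\Omega=O_{\mathbb P}(\varepsilon_N)$. To see this, split the sum at $\|X_i\|=b_N$, and bound the variance of the inner part and the $L^1$ norm of the outer part. Moreover, $\hat\Omega_N=N^{-1}\sum X_iX_i'+O_{\mathbb P}(1/N)$.

Expanding the logarithms in

$$W_N-\beta_N=\tfrac12\log|\Omega^{-1}\hat\Omega_N|-\alpha^{-1}\log(\hat G_N/\mathbb E\hat G_N)$$

therefore gives

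$$W_N-\beta_N=\frac1{2N}\sum_{i=1}^N(X_i'\Omega^{-1}X_i-m)-\frac{\hat G_N-\mathbb E\hat G_N}{\alpha G_q}+o_{\mathbb P}(\varepsilon_N). \tag{19}$$

Suppose that $\nu<4$. After division by $\varepsilon_N$, the first term of (19) is half the centred sum of $y'\Omega^{-1}y$ over $\Pi_N$. The part from $\|y\|\le\varepsilon$ has variance at most $C\varepsilon^{4-\nu}$. The same variance bound for $\Pi$ shows that $S$ exists. The part from $\|y\|>\varepsilon$ converges jointly with $Y_{N,\varepsilon}$, and its mean converges because $\nu>2$. With (14), this proves the convergence in part 1.

The Lévy measure of $S$ gives $(z,\infty)$ a mass proportional to $z^{-\nu/2}$. So $S$ is stable, and $\mathbb E|S|^{\nu/2}=\infty$. On the other hand, $\mathbb E|Z|^{\nu/2}<\infty$ because $s<2$. This proves the moment assertion.

Suppose that $\nu\ge4$. By (3), the two main terms of (19) add up to $-1/(\alpha G_q)$ times the bracket in (15) with $c=q$. The limit is therefore normal, with variance $\tau^2\Lambda/(\alpha G_q)^2$.

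To evaluate this, let $\Theta=(1+X'\Sigma^{-1}X/\nu)^{-1}$, which has the $\mathrm{Beta}(\nu/2,m/2)$ distribution. Then $f(X)^{-\alpha}/G_q=\Theta^{-1}/\mathbb E\Theta^{-1}$. For $\nu>4$,

$$\frac\Lambda{G_q^2}=\frac{\mathbb E\Theta^{-2}}{(\mathbb E\Theta^{-1})^2}=\frac{(\nu-2)(\nu+m-4)}{(\nu-4)(\nu+m-2)}.$$

For $\nu=4$, we have $\mathbb E\Theta^{-1}=(m+2)/2$, and the density of $\Theta$ at $u$ is asymptotic to $m(m+2)u/4$ as $u\to0$. Hence

$$\frac\Lambda{G_q^2}=\lim_{N\to\infty}\frac{\mathbb E[\Theta^{-2};\Theta\ge N^{-1/2}]}{(\mathbb E\Theta^{-1})^2\log N}=\frac m{2(m+2)}.$$

Since $\alpha^{-2}=(\nu+m)^2/4$, parts 2 and 3 follow. The assertions about $\beta_N$ follow from Theorem 7. ∎

In particular, for $m\le3$ and $\nu\ge4$, the asymptotic critical values of $W_N$ are normal quantiles that do not depend on $a$ or $\Sigma$.

## 5 Comparison with numerical experiments

### 5.1 Rates of convergence

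We report no new simulations. Çadirci *et al.* (2025, Table 1) fitted a power of $N$ to the simulated null mean of $W_N$, for $k=3$ and $N\le5000$. Their fitted decay exponents are shown below, together with $\gamma(\nu)$.

| $\nu$ | 3 | 4 | 5 | 6 | 8 | 10 | 12 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|---|
| $1-2/\nu$ | 0.33 | 0.50 | 0.60 | 0.67 | 0.75 | 0.80 | 0.83 | 0.87 | 0.90 |
| fitted, $m=1$ | 0.32 | 0.48 | 0.56 | 0.62 | 0.75 | 0.80 | 0.79 | 0.90 | 0.77 |
| fitted, $m=2$ | 0.31 | 0.42 | 0.48 | 0.52 | 0.55 | 0.57 | 0.60 | 0.60 | 0.62 |
| fitted, $m=3$ | 0.27 | 0.35 | 0.37 | 0.39 | 0.40 | 0.40 | 0.40 | 0.41 | 0.40 |

For $m=1$ the agreement is close, except at $\nu=20$. For $m=2,3$ the fitted exponents are smaller, which may reflect the competing bias term of order $N^{-2/m}$ at these sample sizes. The comparison concerns exponents only. It is also only indicative, since our results describe $\beta_N$ and the limit law, and not $\mathbb EW_N$.

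### 5.2 Conclusion

The two moment conditions of the consistency theorem are the endpoints $\gamma=0$ and $\gamma=1/2$ of a single scale. Between them, each almost sure rate for the fluctuations is equivalent to a moment condition, and for regularly varying distributions the extreme observations determine the limit law. For the Student test statistic, the transition to a normal limit occurs at four degrees of freedom. We have not treated orders $q>1$, which arise in the Pearson type II test.
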